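# A Triangle-Inequality Proof of Nearly Unbiased Singular Value Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix completion method of Liu, Zhou, Qian, Xu and Zhang rests on one theorem: the shrinkage operator of the matrix γ-norm keeps the singular vectors and thresholds the singular values. The usual proofs invoke von Neumann's trace inequality, solve a scalar problem, and treat uniqueness separately. We replace these three steps by the triangle inequality for vectors and the expansion of a square. The argument yields the scalar formula, the matrix formula, uniqueness and the sharp quadratic growth bound together. It uses no theorem of matrix analysis beyond the existence of the singular value decomposition. We also recover the convergence theorem for non-convex soft imputation (NCSI), without the subdifferential calculus of singular values.

## 1 Introduction

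Many tasks in data analysis, such as rating prediction and image inpainting, ask for a low-rank matrix that fits a few observed entries. The standard convex approach penalizes the nuclear norm [1]. Its basic step, analyzed by Cai *et al.* [2], subtracts a constant from each singular value and truncates at zero, so even the largest singular values are biased.

Non-convex penalties can remove this bias. Wang *et al.* [3] built the matrix γ-norm from the minimax concave penalty of Zhang [4], and Liu *et al.* [5] applied it to matrix completion. Their main result, Theorem 1 of [5], identifies the associated shrinkage operator: it applies the firm threshold of Gao and Bruce [6] to the singular values. Both of their algorithms depend on this formula.

Later authors proved the formula for wider classes of penalties. Lu *et al.* [7] and Parekh and Selesnick [8] used von Neumann's trace inequality. Mazumder *et al.* [9] gave the shortest argument known to us, using an equivalent inequality of Hoffman–Wielandt type. The recent analysis of W. Wang *et al.* [10] also uses the trace inequality. In each case, the cited inequality does the work of aligning the singular vectors.

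In this paper we prove the theorem without an alignment step. We write down a quadratic function that lies below the objective, touches it at the claimed solution, and is minimized there. Verifying a candidate by an explicit certificate is the strategy of [2] for the nuclear norm. The description of the γ-norm as a supremum of concave quadratics comes from Larsson and Olsson [11] and Carlsson [12]. Our contribution is a way of writing the touching quadratic for which the triangle inequality is the entire verification.

Section 2 fixes notation, and Section 3 proves the theorem. Section 4 deduces the convergence of NCSI. Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2 Preliminaries

We work with $n\times m$ matrices and, transposing if necessary, take $m\le n$. A thin singular value decomposition (SVD) of a real matrix has the form $\mathbf U\operatorname{diag}(\sigma_j)\mathbf V^\top$. Here $\mathbf U\in\mathbb R^{n\times m}$ has orthonormal columns, $\mathbf V\in\mathbb R^{m\times m}$ is orthogonal, and $\sigma_j\ge0$. The order of the $\sigma_j$ will play no role.

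We write $\|\cdot\|$ for the Euclidean norm on real or complex vectors, $\|\cdot\|_F$ for the Frobenius norm, and $t_+=\max(t,0)$. For real matrices, $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf A^\top\mathbf B)$. If $\mathbf b_1,\dots,\mathbf b_m$ is an orthonormal basis of right singular vectors of a real matrix $\mathbf X$, then

$$
\|\mathbf X\mathbf b_j\|=\sigma_j(\mathbf X),\qquad
\|\mathbf A\|_F^2=\sum_{j=1}^m\|\mathbf A\mathbf b_j\|^2\quad\text{for all }\mathbf A\in\mathbb C^{n\times m}. \tag{1}
$$

**Definition 1 (γ-norm [3]).** For $\gamma>0$, let $\|\mathbf X\|_\gamma=\sum_{j=1}^m p(\sigma_j(\mathbf X);\gamma)$, where

$$
p(x;\gamma)=\int_0^x\Big(1-\frac u\gamma\Big)_+du=\frac\gamma2-\frac{(\gamma-x)_+^2}{2\gamma}. \tag{2}
$$

## 3 Methodology

Given $\boldsymbol\Phi\in\mathbb R^{n\times m}$, the problem is to minimize

$$
\phi(\mathbf X)=\tfrac12\|\mathbf X-\boldsymbol\Phi\|_F^2+\lambda\|\mathbf X\|_\gamma
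$$

over $\mathbf X\in\mathbb R^{n\times m}$. The following statement contains Theorem 1 of [5].

**Theorem 1.** *Let $0<\lambda<\gamma$ and $\theta=\lambda/\gamma$. Take any thin SVD $\boldsymbol\Phi=\mathbf U\operatorname{diag}(\sigma_j)\mathbf V^\top$, and set $\mathbf S=S_{\lambda,\gamma}(\boldsymbol\Phi)=\mathbf U\operatorname{diag}(s_j)\mathbf V^\top$, where*

$$
s_j=\begin{cases}\sigma_j&\text{if }\sigma_j\ge\gamma,\\ (\sigma_j-\lambda)/(1-\theta)&\text{if }\lambda\le\sigma_j<\gamma,\\ 0&\text{if }\sigma_j<\lambda.\end{cases}
$$

*Then every $\mathbf X\in\mathbb R^{n\times m}$ satisfies*

$$
\phi(\mathbf X)\ge\phi(\mathbf S)+\frac{1-\theta}2\|\mathbf X-\mathbf S\|_F^2. \tag{3}
$$

*In particular, $\mathbf S$ is the unique minimizer of $\phi$, and $s_j=\operatorname{argmin}_{x\ge0}\{\frac12(x-\sigma_j)^2+\lambda p(x;\gamma)\}$.*

*Proof.* Define the complex matrix $\mathbf Z=\mathbf U\operatorname{diag}(z_j)\mathbf V^\top$ by

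$$
z_j=\begin{cases}\sigma_j&\text{if }\sigma_j\ge\gamma,\\ \gamma&\text{if }\lambda\le\sigma_j<\gamma,\\ \gamma\, e^{\mathrm i\arccos(\sigma_j/\lambda)}&\text{if }\sigma_j<\lambda.\end{cases}
$$

Since $\theta\gamma=\lambda$, and $s_j<\gamma$ in the middle case, in all three cases we have

$$
\text{(a) } |z_j|\ge\gamma,\qquad
\text{(b) } |z_j-s_j|=(\gamma-s_j)_+,\qquad
\text{(c) } \sigma_j=(1-\theta)s_j+\theta\operatorname{Re}z_j .
$$

By (a), $\|\mathbf Z\mathbf b\|=\|\operatorname{diag}(z_j)\mathbf V^\top\mathbf b\|\ge\gamma$ for every unit vector $\mathbf b$. So (1) and the triangle inequality give

$$
\|\mathbf X-\mathbf Z\|_F^2=\sum_j\|\mathbf Z\mathbf b_j-\mathbf X\mathbf b_j\|^2\ \ge\ \sum_j\big(\gamma-\sigma_j(\mathbf X)\big)_+^2. \tag{4}
$$

By (b), equality holds at $\mathbf X=\mathbf S$, whose singular values are the $s_j$. Combining (4) with (2), we get

$$
2\phi(\mathbf X)\ \ge\ \|\mathbf X-\boldsymbol\Phi\|_F^2-\theta\|\mathbf X-\mathbf Z\|_F^2+m\lambda\gamma
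\ =\ (1-\theta)\|\mathbf X-\mathbf S\|_F^2+C, \tag{5}
$$

with $C$ independent of $\mathbf X$. The last step expands the squares and uses $\boldsymbol\Phi-\theta\operatorname{Re}\mathbf Z=(1-\theta)\mathbf S$, which is (c). Equality at $\mathbf X=\mathbf S$ gives $C=2\phi(\mathbf S)$, proving (3). The scalar assertion is the case $m=n=1$. □

The choice of $z_j$ has a geometric meaning. Conditions (a) and (b) say that $z_j$ is a point nearest to $s_j$ outside the open disc of radius $\gamma$ about the origin. When $s_j=0$, every point of the boundary circle qualifies, and this freedom lets us meet (c) for all $\sigma_j<\lambda$.

Two familiar devices appear here. Lifting a real number to a circle is how one writes a Hermitian contraction as an average of two unitary matrices. The vector-by-vector estimate (4) is a standard way to find a nearest matrix with orthonormal columns.

The bound (3) is known through strong convexity; see [9, Proposition 2] and [10, Theorem 8]. It is sharp: for $m=n=1$ and $\boldsymbol\Phi=\lambda$, we have $\phi(x)-\phi(0)=\frac{1-\theta}{2}x^2$ on $[0,\gamma]$. The same example shows that uniqueness can fail when $\gamma=\lambda$.

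## 4 Convergence Analysis of the NCSI Algorithm

Inequality (3) also yields the convergence result of [5]. Let $\mathbf M$ be observed on an index set $\Omega$, and let $P_\Omega$ set the entries outside $\Omega$ to zero. The objective and the NCSI iteration are

$$
J(\mathbf X)=\tfrac12\|P_\Omega(\mathbf X-\mathbf M)\|_F^2+\lambda\|\mathbf X\|_\gamma,\qquad
\mathbf X^{k+1}=S_{\alpha\lambda,\gamma}\big(\mathbf X^k+\alpha P_\Omega(\mathbf M-\mathbf X^k)\big).
$$

Critical points are defined through a decomposition of the γ-norm. This is Lemma 1 of [5], which we prove directly.

**Lemma 1.** *The functions $f(\mathbf X)=\sum_j\sigma_j(\mathbf X)$ and $g(\mathbf X)=f(\mathbf X)-\|\mathbf X\|_\gamma$ are convex. In particular, the γ-norm is continuous.*

*Proof.* For $c\ge0$, put $q_c(x)=\max_{0\le t\le1}(tx-\frac c2t^2)$. Then $q_0(x)=x$ and $q_\gamma(x)=x-p(x;\gamma)$ for $x\ge0$. Let $\mathbf W$ be a real matrix of operator norm at most one, and set $t_j=\|\mathbf W\mathbf b_j\|\le1$. By (1) and Cauchy–Schwarz,

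$$
\langle\mathbf W,\mathbf X\rangle-\frac c2\|\mathbf W\|_F^2
=\sum_j\Big((\mathbf W\mathbf b_j)^\top\mathbf X\mathbf b_j-\frac c2t_j^2\Big)
\le\sum_jq_c(\sigma_j(\mathbf X)).
$$

Equality holds when $\mathbf W$ has the singular vectors of $\mathbf X$ and the maximizing values of $t$ as its singular values. Thus the right side is a maximum of affine functions of $\mathbf X$. Take $c=0$ and $c=\gamma$. □

**Definition 2 (Critical point).** As in [5], $\mathbf X$ is a critical point of $J$ if $P_\Omega(\mathbf M-\mathbf X)\in\lambda(\partial f(\mathbf X)-\partial g(\mathbf X))$, where $\partial$ is the convex subdifferential.

The next theorem contains Theorem 4 of [5]. It also gives the descent inequality of their Theorem 3 throughout the range $\alpha\lambda<\gamma$ in which the closed form applies. The argument is the usual one for proximal gradient methods; compare [7, 13].

**Theorem 2.** *Let $0<\alpha<1$ and $0<\alpha\lambda<\gamma$. For any starting point,*

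$$
J(\mathbf X^{k+1})\le J(\mathbf X^k)-\frac{1-\alpha}{2\alpha}\|\mathbf X^{k+1}-\mathbf X^k\|_F^2, \tag{6}
$$

*and all limit points of the sequence $\mathbf X^k$ are critical points of $J$.*

*Proof.* Write $\mathbf G^k=P_\Omega(\mathbf M-\mathbf X^k)$ and $\mathbf D^k=\mathbf X^{k+1}-\mathbf X^k$. Apply (3) with $\alpha\lambda$ in place of $\lambda$ and $\boldsymbol\Phi=\mathbf X^k+\alpha\mathbf G^k$. Expanding and dividing by $\alpha$ gives, for all $\mathbf X$,

$$
\lambda\|\mathbf X\|_\gamma\ge\lambda\|\mathbf X^{k+1}\|_\gamma
+\big\langle\mathbf G^k-\tfrac1\alpha\mathbf D^k,\ \mathbf X-\mathbf X^{k+1}\big\rangle
-\frac\lambda{2\gamma}\|\mathbf X-\mathbf X^{k+1}\|_F^2. \tag{7}
$$

Since $\mathbf G^{k+1}=\mathbf G^k-P_\Omega(\mathbf D^k)$, we also have

$$
\tfrac12\|\mathbf G^k\|_F^2\ge\tfrac12\|\mathbf G^{k+1}\|_F^2+\langle\mathbf G^k,\mathbf D^k\rangle-\tfrac12\|\mathbf D^k\|_F^2 .
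$$

Adding this to (7) at $\mathbf X=\mathbf X^k$ yields

$$
J(\mathbf X^k)-J(\mathbf X^{k+1})\ge\Big(\frac1\alpha-\frac\lambda{2\gamma}-\frac12\Big)\|\mathbf D^k\|_F^2 .
$$

This implies (6), because $\lambda/\gamma<1/\alpha$. As $J\ge0$, it follows that $\mathbf D^k\to\mathbf 0$.

Let a subsequence converge to $\mathbf X^\infty$, and put $\mathbf G=P_\Omega(\mathbf M-\mathbf X^\infty)$. Choose $\mathbf T\in\partial g(\mathbf X^\infty)$, which exists because $g$ is finite and convex. Pass to the limit in (7) along the subsequence, divide by $\lambda$, and add the subgradient inequality for $\mathbf T$. For every $\mathbf H$ and $0<t\le1$, taking $\mathbf X=\mathbf X^\infty+t\mathbf H$ gives

$$
t\langle\mathbf G/\lambda+\mathbf T,\mathbf H\rangle-\frac{t^2}{2\gamma}\|\mathbf H\|_F^2
\le f(\mathbf X^\infty+t\mathbf H)-f(\mathbf X^\infty)
\le t\big(f(\mathbf X^\infty+\mathbf H)-f(\mathbf X^\infty)\big),
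$$

where the second inequality is the convexity of $f$. Dividing by $t$ and letting $t\to0$ shows that $\mathbf G/\lambda+\mathbf T\in\partial f(\mathbf X^\infty)$. Hence $\mathbf X^\infty$ is critical. □

## 5 Comparison with Earlier Proofs

Table 1 lists what each proof of the shrinkage formula relies on.

**Table 1.** Ingredients of the proofs.

| Proof | Matrix step | Scalar problem | Uniqueness |
|---|---|---|---|
| Liu *et al.* [5] | alignment of singular vectors, asserted | differentiation and back-substitution | not argued separately |
| Lu *et al.* [7] | trace inequality | separate, with a monotonicity theorem | not claimed |
| Parekh and Selesnick [8]; W. Wang *et al.* [10] | trace inequality | separate | convexity theorem for spectral functions |
| Mazumder *et al.* [9] | inequality (8) below | separate | convexity theorem for spectral functions |
| Section 3 | triangle inequality | contained in (5) | contained in (5) |

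The arguments in [7–10] are short because they cite the trace inequality or its equivalent form

$$
\|\mathbf X-\boldsymbol\Phi\|_F^2\ge\sum_j\big(\sigma_j(\mathbf X)-\sigma_j(\boldsymbol\Phi)\big)^2, \tag{8}
$$

with both lists of singular values in decreasing order. This inequality already says that, for prescribed singular values, it is best to use the singular vectors of $\boldsymbol\Phi$. Its standard elementary proof [14] compares the two SVDs through doubly stochastic matrices and then proves a rearrangement inequality.

Estimate (4) needs neither step. The lower bound $\|\mathbf Z\mathbf b\|\ge\gamma$ is the same in every direction, so there is nothing to match or to order. This saving uses the particular form (2) of the γ-norm, whereas the proofs based on (8) also cover other penalties.

## 6 Conclusion

We have proved the shrinkage theorem of Liu *et al.* for all matrix sizes and all $\gamma>\lambda>0$, with no special treatment of repeated or zero singular values. One explicit quadratic lower bound, checked by the triangle inequality, identifies the minimizer and shows that it is unique. The same bound gives the descent of NCSI and the criticality of its limit points.
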